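# A Short Convergence Proof for Intermittent Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract**

The intermittent diffusion (ID) method of Chow, Yang and Zhou minimizes a function $g:\mathbb R^n\to\mathbb R$ by alternating a noisy gradient flow with a noiseless one. Their main theorem says that it finds a global minimizer in finite time with probability close to 1. Their proof rests on the convergence of the diffusion to its Gibbs distribution. We give a proof that does not use convergence to equilibrium. It consists of Girsanov's formula, one upper bound for transition probabilities, and a count of repeated trials. Like the original proof, it requires that $g$ be $C^2$ and attain its minimum, that the diffusion not explode, and that the Gibbs density be integrable. The printed statement needs one correction, as we show by example: the running time must depend on a lower bound for the noise strength. We prove the corrected theorem and strengthen it. If the noise is small and bounded away from zero, and every diffusion phase starts in a fixed compact set and lasts at least two time units, then only the total diffusion time has to be large.

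## 1 Introduction

A basic problem of global optimization is to locate the set $Q$ of global minimizers of a function $g$ on $\mathbb R^n$. The gradient flow $\dot x=-\nabla g(x)$ lowers the value of $g$, but it cannot leave the valley in which it starts. A classical remedy is to add noise:

$$dx(t)=-\nabla g(x(t))\,dt+\sigma(t)\,dW(t), \tag{1.1}$$

where $W$ is a Brownian motion in $\mathbb R^n$. In simulated annealing, $\sigma(t)$ decreases slowly to zero [1, 6]. In the ID method of Chow, Yang and Zhou [2], it equals a constant $\sigma_i>0$ on each of $N$ intervals $[S_i,T_i]$ and vanishes in between. The output $X_{opt}$ is the best point recorded at the ends of the noiseless phases.

The main result of [2], Theorem 3.1 there, concerns a function with finitely many local minimizers and a neighborhood $U$ of $Q$. It asserts that every $\varepsilon>0$ admits constants $\tau,\sigma_0,N_0$ for which

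$$T_i-S_i>\tau,\quad \sigma_i<\sigma_0\quad(1\le i\le N),\quad N>N_0\qquad\Longrightarrow\qquad \mathbb P(X_{opt}\in U)\ge1-\varepsilon. \tag{1.2}$$

Read literally, this is false. If the times are fixed and the $\sigma_i$ tend to zero, the trajectory stays in its initial valley (Example 1 below). The argument in [2] lets $t\to\infty$ before $\sigma\to0$, so the statement it supports is (1.2) with $\tau$ depending on the noise strengths. We prove that statement, together with the geometric failure bound of [2]. We also prove that one may instead fix $\tau=2$ and let $N_0$ depend on a lower bound for the noise. Our hypotheses, listed in Section 2, are those used in the original proof.

The difficult step in that proof is equation (3.6) of [2]. It takes for granted that the solution of the Fokker–Planck equation, started at a point, converges to the Gibbs density. This step can be justified by Doob's ergodic theorem, for which see [3, 9]. A later analysis of a variant of ID also quotes a long-time convergence theorem [5]. Kontoyiannis and Meyn [8] analyze diffusion followed by gradient flow through a spectral gap, and obtain running-time estimates under stronger growth conditions.

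Our proof removes this step. A diffusion with small noise is unlikely, at any given time, to be much higher than where it started. This follows from the invariance of the Gibbs density and a short-time estimate. Hence it is enough to come near a global minimizer once, and repeated trials achieve that. We need no ergodic theorem, spectral gap, parabolic regularity or basin of attraction, and several global minimizers require no separate treatment.

The ingredients have precedents. The form of Girsanov's formula used below, and the proof of invariance by time reversal, are classical [12]. That domination by an invariant measure persists in time is the warm-start principle of sampling theory [10]. Oberman [11] uses it for Langevin dynamics whose initial law has bounded density with respect to the Gibbs measure. The closest work in technique is that of Fournier and Tardif [4] on simulated annealing. They smooth an initial point by Girsanov's formula over a short time, and prevent escape to infinity by integrability of the Gibbs density. Their proof also uses entropy and spectral gap estimates. Counting repeated trials is standard, and is done in [2] with whole segments as the trials.

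Section 2 recalls the algorithm and fixes the hypotheses. Section 3 contains the theorem and its proof. Section 4 shows that neither the dependence on the noise strength nor the integrability hypothesis can be omitted.

## 2 The Intermittent Diffusion Algorithm

Fix a point $x_0$, strengths $\sigma_1,\dots,\sigma_N>0$, and times $0=S_1<T_1<\dots<S_N<T_N<S_{N+1}$. Write $\ell_i=T_i-S_i$ and set $x(0)=x_0$. The $i$-th *segment* has two steps.

1. Solve (1.1) on $[S_i,T_i]$ with $\sigma(t)=\sigma_i$.
2. Follow the gradient flow from $x(T_i)$, and record the final point $X_i=x(S_{i+1})$.

The output $X_{opt}$ is a point of smallest value among $x_0,X_1,\dots,X_N$. Step 2 may run for a fixed time, until a tolerance is met, or to its limit. We use only that $X_i$ is determined by the trajectory up to $T_i$, and that

$$g(X_{opt})\le g(X_i)\le g(x(T_i)). \tag{2.1}$$

For a constant $\sigma>0$, let $\xi$ solve

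$$d\xi_t=-\nabla g(\xi_t)\,dt+\sigma\,dW_t,\qquad \xi_0=x, \tag{2.2}$$

and put $P^\sigma_t(x,E)=\mathbb P(\xi_t\in E)$. We make two assumptions.

**(A1)** The function $g$ is $C^2$ and attains its minimum, and the solutions of (2.2) exist for all time.

**(A2)** $\int_{\mathbb R^n}e^{-\beta g(z)}\,dz<\infty$ for some $\beta>0$.

The setting of [2, Theorem 3.1] includes one more condition, which we impose only where stated.

**(F)** The set $\Theta$ of local minimizers is finite, and almost surely every $X_i$ belongs to $\Theta$.

**Remark 2.1.**

1. Conditions (A1) and (A2) are tacit in [2], where they underlie the Fokker–Planck equation (3.2) and the Gibbs distribution (3.3)–(3.4). The first half of (F) is a hypothesis there, and the second half is adopted at the start of the proof.
2. For smooth $g$ bounded below, existence for all time is automatic [4, Theorem 15].
3. Random strengths and times that are independent of $W$ are handled by conditioning on them.

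## 3 An Analysis of the ID Method

**Theorem 3.1.** *Assume (A1) and (A2). Let $K\subset\mathbb R^n$ be compact and let $\delta,\varepsilon>0$. There exist $\sigma_0>0$ and, for each $a\in(0,\sigma_0]$, a number $L(a)\ge2$ with the following property. If an ID process satisfies*

$$x(S_i)\in K\ \text{a.s.},\quad a\le\sigma_i\le\sigma_0,\quad \ell_i\ge2\quad(1\le i\le N),\qquad \sum_{i=1}^N\ell_i\ge L(a),$$

*then*

$$\mathbb P\big(g(X_{opt})<\min g+\delta\big)\ge1-\varepsilon .$$

The corrected theorem of [2] and its geometric bound are special cases.

**Corollary 3.2.** *Assume (A1) and (A2), and fix $x_0$ and $\varepsilon\in(0,1)$.*

*(i) Assume (F). There is $\sigma_0>0$ such that every $a\in(0,\sigma_0]$ admits $\tau$ and $N_0$ with $\mathbb P(X_{opt}\in Q)\ge1-\varepsilon$ whenever $N>N_0$, and $\ell_i>\tau$ and $a\le\sigma_i\le\sigma_0$ for all $i$. One may prescribe either $N_0=1$ or $\tau=2$.*

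*(ii) Assume (F). There are $\sigma_0>0$ and a function $L$ such that $\mathbb P(X_{opt}\notin Q)\le\varepsilon^N$ whenever $\sigma_i\le\sigma_0$ and $\ell_i\ge L(\sigma_i)$ for all $i$.*

*(iii) Without (F), let $U$ be a neighborhood of $Q$ with $\inf_{U^c}g>\min g$. (Every neighborhood qualifies if $g\to\infty$ at infinity.) There are $\sigma_0>0$ and a function $L$ such that $\mathbb P(X_{opt}\in U)\ge1-\varepsilon$ whenever $\sigma_1\le\sigma_0$ and $\ell_1\ge L(\sigma_1)$.*

*Proof.* Under (F), the finite set $K=\Theta\cup\{x_0\}$ contains $X_{opt}$ and all $x(S_i)$. Choose $\delta$ so small that each point of $K$ with $g<\min g+\delta$ lies in $Q$. For (i), take $(\tau,N_0)=(L(a),1)$ or $(2,L(a))$. For (ii), apply Theorem 3.1 to each single segment, conditionally on the past. Each fails with conditional probability at most $\varepsilon$. For (iii), apply it to the first segment with $K=\{x_0\}$ and $0<\delta\le\inf_{U^c}g-\min g$. □

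To prove the theorem we use Girsanov's formula [7, §3.5 and §5.3]. Put $y_u=x+\sigma W_u$. For every measurable $F\ge0$ on $C([0,t];\mathbb R^n)$,

$$\mathbb E F(\xi)=\mathbb E[F(y)Z_t],\qquad Z_t=\exp\Big(\frac{g(x)-g(y_t)}{\sigma^2}+\frac12\int_0^t\Big(\Delta g-\frac{|\nabla g|^2}{\sigma^2}\Big)(y_u)\,du\Big). \tag{3.1}$$

Here the usual term $-\sigma^{-1}\int_0^t\nabla g(y_u)\cdot dW_u$ has been rewritten by Itô's formula. No growth condition is needed: cut off $g$ outside a large ball, restrict $F$ to paths inside that ball, and let the radius increase, using (A1) and monotone convergence.

Conditioning on $y_t=z$ in (3.1) gives a density $p_t(x,z)$ for $P_t^\sigma(x,\cdot)$. A Brownian bridge from $x$ to $z$, run backward, is a bridge from $z$ to $x$, and this reversal does not change the time integral in $Z_t$. So $e^{-2g(x)/\sigma^2}p_t(x,z)$ is symmetric in $x$ and $z$. Integrating in $x$ gives the invariance of the Gibbs density:

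$$\int e^{-2g(x)/\sigma^2}p_t(x,z)\,dx=e^{-2g(z)/\sigma^2}. \tag{3.2}$$

We need one lemma.

**Lemma 3.3.** *Assume (A1). Let $K$ be compact and $h,\eta>0$. For all sufficiently small $\sigma>0$, the bound*

$$P_t^\sigma(x,E)\le\eta+\int_E e^{2(g(x)+h-g(z))/\sigma^2}\,dz \tag{3.3}$$

*holds for all $x\in K$, all $t\ge1$ and all Borel sets $E$.*

*Proof.* Let $M\ge1$ bound $|\nabla g|$ and $|\Delta g|$ within distance 1 of $K$. Put $r=\min(1,h/M)$ and $s=r/(2M)<1$. Let $G$ be the event that $\xi$ stays in $B(x,r)$ during $[0,s]$. Before time $s$ and before leaving this ball, the drift moves $\xi$ by at most $Ms=r/2$. Hence, for small $\sigma$,

$$\mathbb P(G^c)\le\mathbb P\Big(\sigma\max_{u\le s}|W_u|\ge r/2\Big)\le\eta .$$

The measure $\nu(E)=\mathbb P(G,\ \xi_s\in E)$ is carried by $B(x,r)$, where $g(x)+h-g(z)\ge0$. By (3.1), for small $\sigma$ its density there is at most

$$(2\pi\sigma^2s)^{-n/2}e^{Ms/2}\,e^{(g(x)-g(z))/\sigma^2}\le e^{(g(x)+h-g(z))/\sigma^2}\le e^{2(g(x)+h-g(z))/\sigma^2}.$$

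The right side is a constant multiple of $e^{-2g(z)/\sigma^2}$, so by (3.2) it also bounds the density of $\nu P^\sigma_{t-s}$. The Markov property gives $P^\sigma_t(x,E)\le\mathbb P(G^c)+\nu P^\sigma_{t-s}(E)$, and (3.3) follows. Neither smallness condition on $\sigma$ involves $x$, $t$ or $E$. □

**Proof of Theorem 3.1.** We may assume $\min g=0$. Put $h=\delta/3$ and $\eta=\varepsilon/5$. Choose an open ball $D$ on which $g\le h$, and apply Lemma 3.3 to $K\cup\overline D$.

*(i) From $D$, the diffusion ends low.* If $x\in D$ and $g(z)\ge\delta$, the integrand in (3.3) is at most $e^{-2g(z)/(3\sigma^2)}$. By (A2) and dominated convergence, the integral of this function over $\{g\ge\delta\}$ tends to zero with $\sigma$. We can therefore fix $\sigma_0\le\sqrt{2/\beta}$ so that, for $0<\sigma\le\sigma_0$, (3.3) holds and

$$P_t^\sigma(x,\{g\ge\delta\})\le2\eta\qquad(x\in D,\ t\ge1). \tag{3.4}$$

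*(ii) From $K$, the diffusion remains within reach of $D$.* Fix $a$ and let $\sigma\in[a,\sigma_0]$. For $x\in K$, the integrand in (3.3) is at most $e^{2(\max_Kg+h)/a^2}e^{-\beta g(z)}$. By (A2), there is a closed ball $B\supset K$, independent of $\sigma$, with

$$P^\sigma_j(x,B^c)\le2\eta\qquad(x\in K,\ j=0,1,2,\dots). \tag{3.5}$$

By (3.1), $P_1^\sigma(x,D)=\mathbb E[\mathbf 1_D(x+\sigma W_1)Z_1]>0$. Since $D$ is open and $Z_1$ is continuous in $(x,\sigma)$, Fatou's lemma shows that this probability is lower semicontinuous in $(x,\sigma)$. It therefore has a minimum $c>0$ on $B\times[a,\sigma_0]$.

*(iii) Repeated trials.* List as $t_1<\dots<t_m$ all times $S_i+j$ with $j\ge0$ an integer and $j+2\le\ell_i$. Segment $i$ contributes $\lfloor\ell_i\rfloor-1\ge\ell_i/3$ of them. Say that trial $k$ succeeds if $x(t_k+1)\in D$. Let $f_k$ be the probability that the first $k$ trials all fail, with $f_0=1$.

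The first $k-1$ trials are decided by time $t_k$. Conditioning at the start of the segment containing $t_k$, we get $\mathbb P(x(t_k)\notin B)\le2\eta$ from (3.5). So, with probability at least $f_{k-1}-2\eta$, the first $k-1$ trials fail and $x(t_k)\in B$. By the Markov property,

$$f_{k-1}-f_k\ge c\,(f_{k-1}-2\eta),\qquad\text{and hence}\qquad f_m\le2\eta+(1-c)^m .$$

Suppose the first success is trial $k$, in segment $i$. At least one unit of time remains between $t_k+1$ and $T_i$. By (3.4), the conditional probability that $g(x(T_i))\ge\delta$ is at most $2\eta$. Summing over $k$ and using (2.1), we obtain

$$\mathbb P\big(g(X_{opt})\ge\delta\big)\le f_m+2\eta\le4\eta+(1-c)^m .$$

Since $m\ge L(a)/3$, it suffices to choose $L(a)\ge2$ with $(1-c)^{L(a)/3}\le\eta$. □

**Remark 3.4.**

1. The implementation in [2] draws the strengths at random. For uniformly distributed strengths, the printed order of quantifiers in (1.2) is valid. Indeed, assume (A1), (A2) and (F), and let $\sigma_1$ be uniform on $(0,\sigma_0)$ and independent of $W$. Then $\sigma_1\ge\varepsilon\sigma_0$ with probability $1-\varepsilon$, so $\ell_1\ge L(\varepsilon\sigma_0)$ gives $\mathbb P(X_{opt}\notin Q)\le2\varepsilon$.
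2. Like the proof in [2], this one gives no explicit running time, since $c$ is obtained by compactness.

## 4 Examples

These two examples explain the form of the statement. They play no part in its proof.

**Example 1.** *The running time must depend on the noise strength.* Take the quartic $g(x)=x^4-16x^2+5x$ considered in [2], and run each descent to its limit. Then (A1), (A2) and (F) hold. We have $g'(2)<0<g'(3)$ and $0<g''\le76$ on $[2,3]$, so the gradient flow takes this interval to a local minimizer $q\in(2,3)$. Since $g(-x)<g(x)$ for $x>0$ and $g'(0)\ne0$, the set $Q$ has a neighborhood $U\subset(-\infty,0)$.

Let $x_0=q$, and let any $\tau,\sigma_0,N_0$ be given. Fix $N>N_0$, and put $\ell_i=\ell=\tau+1$ and $\sigma_i=\sigma$. By Gronwall's inequality, the solution of (2.2) started at $q$ satisfies

$$|\xi_t-q|\le\sigma e^{76\ell}\max_{u\le\ell}|W_u|$$

for $t\le\ell$, up to its exit from $[2,3]$. As $\sigma\to0$, all $N$ segments therefore end at $q$ with probability tending to 1. Thus $\mathbb P(X_{opt}\in U)\to0$, and (1.2) fails as printed. At least one of $\tau$ and $N_0$ must depend on the noise strength. By Corollary 3.2(i), either one is enough.

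**Example 2.** *Condition (A2) cannot be omitted.* Let

$$g(x)=\arctan(2x^6-9x^4+12x^2),\qquad x_0=\sqrt2,$$

and again run each descent to its limit. Then (A1) and (F) hold with $\Theta=\{0,\pm\sqrt2\}$ and $Q=\{0\}$. A descent ends at $0$ exactly when it starts in $I=(-1,1)$.

Fix any $\sigma>0$ and any $N$. Take a continuous $f\ge\mathbf 1_I$ with compact support, and let $\varphi$ satisfy

$$\varphi'(x)=\frac2{\sigma^2}\,e^{2g(x)/\sigma^2}\int_0^xf(z)\,e^{-2g(z)/\sigma^2}dz .$$

Then $\frac12\sigma^2\varphi''-g'\varphi'=f$, and $\varphi'$ is bounded because $g$ is. Also $xg'(x)$ is bounded below, so Itô's formula gives $\mathbb E\xi_t^2=O(t)$ as $t\to\infty$. A second application gives, for each starting point $q\in\Theta$,

$$\int_0^tP_u^\sigma(q,I)\,du\le\mathbb E\varphi(\xi_t)-\varphi(q)=O(\sqrt t).$$

Hence $\sum_{q\in\Theta}P_\ell^\sigma(q,I)\to0$ along some sequence $\ell\to\infty$. With $\sigma_i=\sigma$ and $\ell_i=\ell$, we get $\mathbb P(X_{opt}=0)\le N\sum_{q\in\Theta}P_\ell^\sigma(q,I)\to0$ along that sequence. So (1.2) fails for $U=I$, even if $\tau$ and $N_0$ are both allowed to depend on $\sigma$.
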